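# A short proof of the exponential convergence of ordinal comparison in regenerative simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Xie's theorem that the probability of failure of an ordinal comparison of finitely many regenerative systems decays exponentially in the simulation time. The assumptions are the original ones: distinct performance values, i.i.d. cycles, a bounded reward rate, and an exponential moment for the cycle length and the initial delay. One sample path inequality and one geometric series treat the time average and the Heidelberger–Meketon estimator together. No estimate of the number of renewals or of the age process is needed. The same argument bounds the probability of a failure at any time after $t$. The companion results for a fixed number of cycles, and for i.i.d. observations with an exponential moment, are also proved.

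## 1. Introduction

When simulation is used to choose among designs of a discrete event system, the order of the designs matters more than their exact performance. Ordinal optimization [8] rests on the observation that this order settles early. Dai [6] studied the exponential convergence of the probability that the observed best design is a good one. Xie [11] pointed out a gap in the regenerative case of [6] and proved exponential convergence for a more general indicator, the confidence probability.

The main result of [11] consists of four statements. Its Theorems 5.1 and 6.1 concern a fixed number of observations or cycles, and follow from Chernoff's bound. The difficulty lies in its Theorems 6.2 and 6.3, where the simulation time is fixed and the number of cycles is random. Their proofs have three stages.

1. A cutoff proportional to $t$ is placed on the number of cycles, and the probability of completing fewer cycles is bounded.
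2. Chernoff bounds are summed above the cutoff. This settles the Heidelberger–Meketon estimator.
3. The time average is split into three terms. The middle term is reduced to the preceding case. The last requires an exponential moment of the age process, obtained from a renewal limit theorem.

Related deviation bounds come from the large deviation theory of regenerative and renewal-reward processes [4, 5, 7, 10, 12] and from concentration inequalities [1, 3]. These works seek finer information and use more machinery. For example, [10] uses a renewal theorem under a change of measure, [12] uses Cramér's theory with a cutoff on the number of renewals, and [3] truncates the cycles and stops an exponential supermartingale.

Our aim is to prove the result of [11], under its own assumptions, without these steps. The contributions are as follows.

1. The three stages above are replaced by the sum of two elementary inequalities. It shows that a deviation at time $t$ forces an integrable random variable, *the same for every $t$*, to be at least $e^{st}$. Markov's inequality finishes the proof.
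2. The resulting bound holds simultaneously for all later times. It therefore also covers run lengths of at least $t$ that are chosen from the data.

The ingredients are classical. The reduction in Section 2, the Chernoff argument for fixed sample sizes, and the variables $Z_i$ of Section 4 come from [11]. We reprove what we use. Weighting reward and cycle length in one exponent is standard for renewal-reward processes [4, 7, 10]. Geometric series are a familiar way to bound perturbed random walks; see the proof of Proposition 6 in [2]. The simplification lies in inequality (5) below, which lets one such series carry the whole proof.

Section 2 states the problem. Section 3 treats i.i.d. observations, and Section 4 treats regenerative simulation.

## 2. Index dynamics and confidence probability

Let $\Theta=\{\theta_1,\dots,\theta_N\}$ be a set of designs with performance values $J(\theta_1)>\dots>J(\theta_N)$. At time $t$ the designs are ranked by estimates $L(\theta,t)$, with ties broken arbitrarily. The simulations of different designs may depend on one another in any way.

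Fix $k,m\le N$ and $1\le r\le\min(k,m)$. The index $I_t(r,k,m)$ equals 1 if the observed top $k$ designs include at least $r$ of $\theta_1,\dots,\theta_m$, and equals 0 otherwise. The confidence probability is $P[I_t(r,k,m)=1]$, and we bound its complement. If $r=N$, the index is always 1. We therefore take $r<N$ and set

$$\Delta=\frac{J(\theta_r)-J(\theta_{r+1})}{4}>0 .$$

**Lemma 2.1.** *If $I_t(r,k,m)=0$, then $|L(\theta,t)-J(\theta)|\ge2\Delta$ for some $\theta\in\Theta$.*

**Proof.** Suppose that every error is smaller than $2\Delta$. Then the estimates of $\theta_1,\dots,\theta_r$ lie above $(J(\theta_r)+J(\theta_{r+1}))/2$, and all the others lie below it. These $r$ designs thus take the first $r$ places. Since $r\le\min(k,m)$, the index equals 1. ∎

It remains to bound $2N$ one-sided deviations, one for each design and each sign.

## 3. Empirical means of i.i.d. random variables

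**Lemma 3.1.** *Let $Z_1,Z_2,\dots$ be i.i.d., with $E[Z_1]<0$ and $E[e^{c|Z_1|}]<\infty$ for some $c>0$. For every sufficiently small $\lambda>0$, the number $\rho=E[e^{\lambda Z_1}]$ lies in $(0,1)$, and*

$$P[Z_1+\dots+Z_n\ge0]\le E\big[e^{\lambda(Z_1+\dots+Z_n)}\big]=\rho^n. \tag{1}$$

**Proof.** For $0<\lambda\le c$, the exponential series gives $|e^{\lambda Z_1}-1|/\lambda\le e^{c|Z_1|}/c$. By dominated convergence, $(\rho-1)/\lambda\to E[Z_1]<0$ as $\lambda\downarrow0$. Relation (1) follows from Markov's inequality and independence. ∎

Let $n(\theta,t)\ge1$ be deterministic sample sizes, for example $n(\theta,t)=t$ for integer $t$. Put $n_t=\min_\theta n(\theta,t)$.

**Theorem 3.1** ([11, Theorem 5.1]). *For each $\theta$, let $L(\theta,t)$ be the average of $n(\theta,t)$ i.i.d. variables $X_i(\theta)$ with mean $J(\theta)$, whose moment generating function is finite near 0. Then there is $s>0$ such that, for all $t$,*

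$$P[I_t(r,k,m)=0]\le 2N e^{-s n_t}.$$

**Proof.** Fix a design and a sign. Lemma 3.1 applies to $Z_i=\pm(X_i-J)-\Delta$. If $\pm(L-J)\ge2\Delta$, the first $n(\theta,t)$ of these variables have a nonnegative sum. By (1), this has probability at most $\rho^{n_t}$. Let $e^{-s}$ be the largest of the $2N$ values of $\rho$, and apply Lemma 2.1. ∎

## 4. Regenerative simulation

We use the following notation for each design, and omit $\theta$ when the design is fixed.

- $Y_0\ge0$ is the initial delay, and $Y_1,Y_2,\dots\ge0$ are the cycle lengths.
- $S_n=Y_0+\dots+Y_n$ are the regeneration times.
- $l_v$ is the reward rate at time $v$, and $X_i=\int_{S_{i-1}}^{S_i}l_v\,dv$ is the reward of cycle $i\ge1$.
- $K(t)=\#\{i\ge1:S_i\le t\}$ is the number of cycles completed by time $t$.

The assumptions, made for every design, are those of [11].

**(A)** The pairs $(Y_i,X_i)$, $i\ge1$, are i.i.d. with $E[Y_1]>0$. Moreover, $|l_v|\le B$ for a constant $B$, and $M_1=E[e^{aY_1}]<\infty$ for some $a>0$.

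**(B)** $M_0=E[e^{aY_0}]<\infty$.

Using the same $a$ in both loses nothing, since $a$ can be decreased. The delay need not be independent of the cycles. By (A), $S_n\to\infty$ outside a null set, which we discard. Hence $K(t)$ is finite and $t<S_{K(t)+1}$.

The performance value is the long-run average reward $J=E[X_1]/E[Y_1]$, so $|J|\le B$. We consider four estimators:

$$L_1=\frac{\sum_{i=1}^{n(\theta,t)}X_i}{\sum_{i=1}^{n(\theta,t)}Y_i},\qquad
L_2=\frac{\sum_{i=1}^{K(t)+1}X_i}{\sum_{i=1}^{K(t)+1}Y_i},\qquad
L_3=\frac{\sum_{i=1}^{K(t)}X_i}{\sum_{i=1}^{K(t)}Y_i},\qquad
L_4=\frac1t\int_0^t l_v\,dv .$$

They are the classical estimator, the Heidelberger–Meketon estimator [9], its variant on completed cycles, and the time average. A ratio $0/0$ may be given any real value.

Replacing $l$ by $-l$ preserves the assumptions and changes the signs of $J$ and of the estimators. It is therefore enough to bound upward deviations. Put

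$$Z_i=X_i-(J+\Delta)Y_i,\qquad b=2B+\Delta .$$

Then $E[Z_1]=-\Delta E[Y_1]<0$ and $|Z_1|\le bY_1$. By (A) and Lemma 3.1, we can fix $\lambda$ such that

$$0<\lambda\le a/b,\qquad \rho=E[e^{\lambda Z_1}]<1. \tag{2}$$

**Theorem 4.1** ([11, Theorem 6.1]). *Suppose that (A) holds and that the designs are ranked by $L_1$. Then there is $s>0$ such that, for all $t$,*

$$P[I_t(r,k,m)=0]\le 2Ne^{-sn_t}.$$

**Proof.** If $L_1\ge J+2\Delta$, then $Z_1+\dots+Z_{n(\theta,t)}\ge0$. By (1), this has probability at most $\rho^{n_t}$. Conclude as in Theorem 3.1. ∎

We now come to the main theorem. It contains Theorems 6.2 and 6.3 and Remark 6.1 of [11].

**Theorem 4.2.** *Suppose that (A) and (B) hold and that the designs are ranked by $L_2$, $L_3$ or $L_4$. Then there are $C<\infty$ and $s>0$ such that, for all $t>0$,*

$$P[I_t(r,k,m)=0]\le Ce^{-st}.$$

*In fact, outside an event of probability at most $Ce^{-st}$, we have $I_u(r,k,m)=1$ for all $u\ge t$.*

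**Proof.** Fix a design and a sample path. Suppose that its estimate at some time $u\ge t$ is at least $J+2\Delta$, and write $n=K(u)$.

The estimate is the average of $l$ over an interval $H$, namely $[S_0,S_{n+1})$, $[S_0,S_n)$ or $[0,u)$. In each case $H$ contains cycles $1,\dots,n$, and the rest of $H$ has length at most $Y_0+Y_{n+1}$. This is also true when $n=0$. Since $l_v-J-2\Delta\le2B$,

$$0\le\int_H(l_v-J-2\Delta)\,dv\le\sum_{i=1}^n(Z_i-\Delta Y_i)+2B(Y_0+Y_{n+1}). \tag{3}$$

Since $u<S_{n+1}$,

$$\Delta u\le\sum_{i=1}^n\Delta Y_i+\Delta(Y_0+Y_{n+1}). \tag{4}$$

Adding (3) and (4) gives

$$\Delta u\le bY_0+\big(Z_1+\dots+Z_n+bY_{n+1}\big). \tag{5}$$

One of the two terms on the right is at least $\Delta t/2$. Whatever the value of $n$, it follows that $W\ge e^{\lambda\Delta t/2}$, where

$$W=e^{\lambda bY_0}+\sum_{j=0}^\infty e^{\lambda(Z_1+\dots+Z_j)}\,e^{\lambda bY_{j+1}} .$$

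The variable $W$ does not depend on $u$. For each fixed $j$, the variables $Z_1,\dots,Z_j,Y_{j+1}$ are independent, so (2) gives $E[W]\le M_0+\sum_{j\ge0}\rho^jM_1$. By Markov's inequality,

$$P\big[W\ge e^{\lambda\Delta t/2}\big]\le\Big(M_0+\frac{M_1}{1-\rho}\Big)e^{-\lambda\Delta t/2}. \tag{6}$$

There is one such event for each design and each sign. Outside their union, every error is smaller than $2\Delta$ at every time $u\ge t$, so $I_u(r,k,m)=1$ by Lemma 2.1. Take $C$ to be the sum of the $2N$ prefactors in (6), and $s$ the smallest of the $2N$ rates $\lambda\Delta/2$. ∎

**Remark 4.1.** The cycles are in general no longer i.i.d. once we condition on $K(t)$. This is the gap in [6] noted in [11, Remark 6.3]. In the proof above, the random index disappears before any expectation is taken. No limit theorem for the age process is used, so lattice and non-lattice cycle lengths are treated alike.

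**Remark 4.2.** The event in (6) is defined for each design separately and covers all $u\ge t$. The bound $Ce^{-st}$ therefore holds when the designs are evaluated at different times $u(\theta)\ge t$, even if these times depend on the output of all the simulations. Deterministic times give the extension in [11, Remarks 6.2 and 6.4].

**Remark 4.3.** The denominators of $L_2$ and $L_3$ may be replaced by the elapsed time. In (3), one then integrates $l_v\mathbf 1_H(v)-(J+2\Delta)\mathbf 1_{[0,u)}(v)$ over $[0,S_{n+1})$. This function equals $l_v-J-2\Delta$ on cycles $1,\dots,n$ and is at most $2B$ elsewhere, so the rest of the proof is unchanged.

## 5. Conclusion

We have reproved the exponential convergence theorems of [11] under their original assumptions. The proof for a fixed simulation time divides the error margin $2\Delta$ into two halves. One half gives the cycle variables $Z_i$ a negative mean. The other accumulates with elapsed time and produces the term $\Delta u$ in (5). The decay in time thus comes directly from the sample path, and there is no need to know how many cycles have been completed. As in [11], the exponent obtained is positive but is not claimed to be optimal.

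## References

[1] R. Adamczak and W. Bednorz, "Exponential concentration inequalities for additive functionals of Markov chains," arXiv:1201.3569, 2012.

[2] V. F. Araman and P. W. Glynn, "Tail asymptotics for the maximum of perturbed random walk," *Annals of Applied Probability*, vol. 16, pp. 1411–1431, 2006.

[3] I. Banerjee and P. Alquier, "Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence," arXiv:2610.30119, 2026.

[4] A. A. Borovkov, *Compound Renewal Processes*, Cambridge University Press, 2022.

[5] P. Cattiaux, L. Colombani and M. Costa, "Asymptotic deviation bounds for cumulative processes," arXiv:2109.07800, 2021.

[6] L. Dai, "Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems," *Journal of Optimization Theory and Applications*, vol. 91, pp. 363–388, 1996.

[7] P. W. Glynn and W. Whitt, "Large deviations behavior of counting processes and their inverses," *Queueing Systems*, vol. 17, pp. 107–128, 1994.

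[8] Y.-C. Ho, R. S. Sreenivas and P. Vakili, "Ordinal optimization of DEDS," *Discrete Event Dynamic Systems*, vol. 2, pp. 61–88, 1992.

[9] M. S. Meketon and P. Heidelberger, "A renewal theoretic approach to bias reduction in regenerative simulations," *Management Science*, vol. 28, pp. 173–181, 1982.

[10] B. Tsirelson, "From uniform renewal theorem to uniform large and moderate deviations for renewal-reward processes," arXiv:1207.1290, 2012.

[11] X. Xie, "Comportements dynamiques et convergence de la comparaison ordinale des systèmes stochastiques à événements discrets," INRIA research report (in English). Statement numbers refer to this report. See also "Dynamics and convergence rate of ordinal comparison of stochastic discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 42, pp. 586–590, 1997.

[12] M. Zamparo, "Large deviation principles for renewal-reward processes," arXiv:2111.01679, 2021.
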